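# The Limits of Instance-Specific Noise in Approximate Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth sensitivity and its successors decide how to release $f(x)$ by examining $f$ near the database $x$. Their natural goal is *instance optimality*: a single private algorithm that does nearly as well, at every $x$, as the best private algorithm tailored to a neighborhood of $x$. We show that under $(\epsilon,\delta)$-differential privacy this goal is unattainable for general vector-valued functions, even if the neighborhood contains every database that shares 1% of its entries with $x$.

For every sufficiently small $\epsilon$, every $d$ and every $n\ge d/\epsilon$, we construct a function $f:D^n\to\mathbb R^d$, over a very large finite domain $D$, with two properties for all $0<\delta\le\epsilon$. On each Hamming ball of radius $0.99n$, some private algorithm releases $f$ with error $O(\log(1/\delta)/\epsilon)$. Yet every private algorithm has, on some database, $\ell_1$ error $\Omega(d/\epsilon)$ and $\ell_2$ error $\Omega(\sqrt d/\epsilon)$. For small constant $\epsilon$ and large $n$, it follows that the competitive ratio of the original smooth sensitivity mechanisms is the best possible, up to powers of $\log(1/\delta)$.

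The proof is a general transformation that preserves a lower bound while hiding it from every neighborhood. We also separate local from global minimax error for estimation from $N$ independent samples. That version requires $\epsilon=O(1/\log N)$, and its records have length polynomial in $d$, $N$ and $1/\delta$.

**Keywords:** differential privacy, smooth sensitivity, instance optimality, lower bounds, covering graphs.

## 1 Introduction

A statistic that is hard to release privately in the worst case may be easy to release on the data at hand. Nissim, Raskhodnikova and Smith [22] made this observation into a framework. Their mechanisms scale the noise to the *smooth sensitivity*, which measures how much $f$ varies on databases near $x$. Propose-test-release [13] and the inverse sensitivity mechanism [5] extract different information from the same neighborhood.

How far can this approach go? The smooth sensitivity is the least smooth upper bound on the local sensitivity [22, Lemma 2.3], but that compares it only with other bounds of the same form. One would like to compete with *all* private algorithms. For real-valued functions this is largely possible [5]. For functions with values in $\mathbb R^d$, the published general guarantees lose a power of $d$. One might hope to remove the loss with a finer notion of sensitivity, which records the whole shape of $f$ near $x$.

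**Neighborhoods Do Not Determine Accuracy.** We prove that for approximate differential privacy no such notion exists. We construct a function that coincides, on every ball of radius $0.99n$, with a function that can be released with error independent of $d$. The function itself cannot be released more accurately than by adding Laplace noise scaled to its global sensitivity, up to a constant factor. The accurate algorithms for the different balls cannot be combined.

**Hiding Lower Bounds.** The construction does not depend on a particular attack. Starting from any low-sensitivity problem on finitely many inputs, it produces one that is equally hard, after a rescaling of the privacy parameters, and easy on every ball. Reconstruction and fingerprinting lower bounds can both be hidden in this way.

We next give the definitions, discuss earlier work and state the results.

### 1.1 Privacy and Accuracy Definitions

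**Notation.** A database is a vector $x\in D^n$ of records. We write $\operatorname{dist}(x,y)$ for Hamming distance and $B(x,K)$ for the Hamming ball of radius $K$. Databases at distance 1 are *neighbors*. The local sensitivity $LS_f(x)$ is the maximum of $\|f(x)-f(y)\|$ over neighbors $y$ of $x$, and $GS_f=\max_x LS_f(x)$. A function is *symmetric* if it is invariant under permuting the records. Constants in $O_\gamma$ and $\Omega_\gamma$ depend only on $\gamma$.

**Definition 1.1** (Differential Privacy [14, 12]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(x)\in S]\le e^\epsilon\Pr[\mathcal A(y)\in S]+\delta$ for all neighbors $x,y$ and all events $S$.*

Our lower bounds use only the following consequence for total variation distance. If $\delta\le\epsilon\le1$, then
$$\mathrm{TV}(\mathcal A(x),\mathcal A(y))\le 3\epsilon\cdot \operatorname{dist}(x,y).\tag{1}$$

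The *error* $\operatorname{err}_{\mathcal A}(x)$ is the least $\alpha$ such that $\|\mathcal A(x)-f(x)\|\le\alpha$ with probability at least $2/3$.

### 1.2 Competing with the Best Algorithm for a Neighborhood

An algorithm that always outputs $f(x)$ is private and has no error at $x$. A meaningful competitor must therefore be accurate on a neighborhood of $x$ as well.

**Definition 1.2** (Neighborhood Optimum; cf. [11]). *Let*
$$\mathrm{OPT}_K(x)=\inf_{\mathcal A}\ \max_{y\in B(x,K)}\operatorname{err}_{\mathcal A}(y),$$
*where the infimum is over $(\epsilon,\delta)$-differentially private algorithms.*

The larger $K$ is, the easier this benchmark is to meet. At $K=n$ it is the minimax error.

Asi and Duchi [5] proved near-optimality of inverse sensitivity against a two-point version of this benchmark. Conversions from robust to private estimators [6, 18] build on their mechanism. They are nearly optimal in constant dimension, with a gap of about $d$ in general [6]. Benchmarks of a similar kind have been met for means [19], conjunctive queries [11], one-parameter families [21] and density estimation [15].

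There are also known obstacles. If $GS_f\le1$, the constant algorithm shows that $\mathrm{OPT}_K(x)\le K$, while the minimax $\ell_1$ error can be of order $d/\epsilon$. So radii much smaller than $d/\epsilon$ ask for too much. Similarly, the interior point problem is trivial on balls of radius $n/3$ and impossible globally when the range is enormous compared with $n$ [8]. In both examples the answer has many more than $\epsilon K$ bits. A different failure of adaptation, to the covariance in mean estimation, appears in [16].

The two examples say nothing once $K$ is much larger than $d/\epsilon$. At that radius a single ball has room for the usual packing [17], reconstruction [10] and fingerprinting [9] arguments. To our knowledge, no gap polynomial in $d$ was known in this regime.

### 1.3 The Price of Instance Optimality

Our main result shows that enlarging the neighborhood does not help.

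**Theorem 1.3** (Main). *For every $\gamma\in(0,1)$ there is $\epsilon_0\in(0,1/10]$ such that the following holds. Let $0<\epsilon\le\epsilon_0$, $d\ge1$ and $n\ge d/\epsilon$. There are a finite domain $D$ and a symmetric function $f:D^n\to\mathbb R^d$, of $\ell_1$ global sensitivity at most 1, with these properties.*

1. *For every $x_0\in D^n$, the function $f$ agrees on $B(x_0,(1-\gamma)n)$ with a function $f_0$ of $\ell_1$ global sensitivity at most 1. For all $\epsilon'\in(0,1]$ and $\delta'\in(0,1/2]$, some $(\epsilon',\delta')$-differentially private algorithm releases $f_0$ within $\ell_1$ distance $O_\gamma(\ln(1/\delta')/\epsilon')$, on every database and with probability 1.*
2. *For every $\delta\le\epsilon$, every $(\epsilon,\delta)$-differentially private algorithm for $f$ has, on some database, $\ell_1$ error $\Omega_\gamma(d/\epsilon)$ and $\ell_2$ error $\Omega_\gamma(\sqrt d/\epsilon)$.*

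The database size can be arbitrarily large compared with $d/\epsilon$. Since $\epsilon'$ is free, the gap survives if the competitor's privacy parameter is smaller by any constant factor.

**Corollary 1.4.** *Let $\gamma,\epsilon,d,n$ be as above, let $0<\delta\le\epsilon$, and let $K\le(1-\gamma)n$ be a positive integer.*

1. *For the function of Theorem 1.3, every $(\epsilon,\delta)$-differentially private algorithm has, at some $x$, error at least $r\cdot\mathrm{OPT}_K(x)$. Here $r=\Omega_\gamma(d/\ln(1/\delta))$ in $\ell_1$ and $r=\Omega_\gamma(\sqrt d/\ln(1/\delta))$ in $\ell_2$.*
2. *For every function $f$, the smooth sensitivity mechanisms of [22] have, at every $x$, error at most $r'\cdot(\mathrm{OPT}_K(x)+GS_f\,e^{-\beta K})$. Here $\beta=\Theta(\epsilon/(d+\ln(1/\delta)))$, with $r'=O(d/\epsilon)$ in $\ell_1$ and $r'=O(\sqrt{d\ln(1/\delta)}/\epsilon)$ in $\ell_2$.*

For constant $\epsilon$ the two ratios agree up to powers of $\ln(1/\delta)$, and the additive term vanishes as $K$ grows.

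The theorem also limits general methods when we care only about worst-case error. A *$K$-local method* assigns a private algorithm $\mathcal A^f$ to each $f:D^n\to\mathbb R^d$ of $\ell_1$ global sensitivity at most 1, so that the law of $\mathcal A^f(x)$ depends only on $x$ and on the restriction of $f$ to $B(x,K)$. One example is noise scaled to the truncated smooth bound of [22, Claim 3.2]. We place no limit on computation.

**Corollary 1.5.** *With the parameters and domain of Theorem 1.3, and $0<\delta\le\epsilon$, every $(\epsilon,\delta)$-differentially private $(1-\gamma)n$-local method has $\ell_1$ error $\Omega_\gamma(d/\epsilon)$ on some function whose minimax error is $O_\gamma(\ln(1/\delta)/\epsilon)$.*

### 1.4 Independent Samples and Short Records

For fixed $\epsilon$, the records in Theorem 1.3 are at least exponentially long in $n$. In statistical estimation we obtain a separation with short records.

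**Theorem 1.6.** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that the following holds. Let $d\ge1$, $N\ge3$, $0<\delta\le\epsilon$ and*
$$\frac{C\ln(N/\delta)}{N}\le\epsilon\le\frac{c}{\ln N}.$$
*There are a finite family $\mathcal P$ of distributions on records of $(dN/\delta)^{C}$ bits, and a parameter $\theta:\mathcal P\to\{0,1\}^d$, with these properties for estimation from $N$ independent samples.*

1. *For every $P_0\in\mathcal P$, some $(\epsilon,\delta)$-differentially private estimator has $\ell_1$ error at most $C\ln(N/\delta)$, with probability at least $9/10$, under every $P\in\mathcal P$ with $\mathrm{TV}(P,P_0)\le1-\gamma$.*
2. *Every $(\epsilon,\delta)$-differentially private estimator has $\ell_1$ error at least $d/20$, with probability greater than $1/3$, under some $P\in\mathcal P$.*

We do not know whether Theorem 1.3 itself holds with records of polynomial length. Our neighborhood algorithms need $\delta>0$, so we obtain no separation for pure privacy.

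### 1.5 Trees and Covers

A point of a tree can be released privately by walking a random distance toward the root. A graph of large girth looks like a tree near each vertex, but offers no consistent direction in which to walk. Moreover, a finite cover of a graph is as hard as the graph itself, because private algorithms can be averaged over fibers. Passing to a cover of large girth therefore preserves a lower bound while making each neighborhood easy.

These observations have counterparts elsewhere. Trees have Yu's property A [26], whereas families of large girth and minimum degree at least three do not [25]. Covers are a classical tool against local algorithms [3].

The main task is to realize such a graph by databases, with no shortcuts in Hamming distance. We use the $\mathbb Z_2$-homology cover, which Arzhantseva, Guentner and Špakula [4] and Ostrovskii [23] used to embed graphs of large girth in $\ell_1$. We then pack its coordinates into $n$ records so that the tree structure persists out to distance $(1-\gamma)n$. Finally, we extend the function to all databases without creating a hard neighborhood. Theorem 1.6 needs one more idea, since its graph has only logarithmic girth: the difference between two overlapping databases identifies a short list of possible answers.

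## 2 Releasing Points of a Tree

This section collects two facts about trees. A *metric tree* is a finite tree whose edges are intervals of positive length. We write $\rho$ for the path metric on all its points.

**Lemma 2.1.** *Let $T$ be a metric tree, and let $\sigma:D^n\to T$ move by at most $L$ between neighbors. For $\epsilon>0$ and $\delta\in(0,1)$, some $(\epsilon,\delta)$-differentially private algorithm always outputs a point of $T$ within distance $L(3+2\ln(1/\delta)/\epsilon)$ of $\sigma(x)$.*

*Proof.* Rescale so that $L=1$. Choose a root and attach a half-line above it. Put $a=1+\ln(1/\delta)/\epsilon$, and draw $Z$ from the density proportional to $e^{-\epsilon|z|}$ on $[-a,a]$. Output the ancestor of $\sigma(x)$ at distance $1+a+Z$.

Let $x,y$ be neighbors. The lowest common ancestor of $\sigma(x)$ and $\sigma(y)$ is within distance 1 of both. Hence both outputs lie on the ray going up from that ancestor. Along this ray their laws are translates of the law of $Z$, and the translations differ by at most 1. Where both densities are positive, their ratio is at most $e^\epsilon$. The rest of either support lies in an end interval of length 1, which has probability at most $e^{-\epsilon(a-1)}=\delta$.

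Finally, replace an output on the added half-line by the root. This preserves privacy and reduces the error. □

The second fact lets us construct Lipschitz maps into trees. Call $\Phi:T\to\mathbb R$ a *radius function* if $\Phi(p)=\max_j(\rho(p,v_j)-c_j)$ for finitely many points $v_j$ and numbers $c_j$.

**Lemma 2.2.** *A radius function has a unique minimizer. If two radius functions differ by at most $s$ everywhere, their minimizers are within distance $s$.*

*Proof.* Let $\tau$ minimize $\Phi$, and let $p\ne\tau$. Consider the indices $j$ attaining the maximum at $\tau$. If all their points $v_j$ lay in the component of $T\setminus\{\tau\}$ containing $p$, a small step toward $p$ would decrease $\Phi$. So for one of them the path from $p$ to $v_j$ passes through $\tau$, and
$$\Phi(p)\ge\Phi(\tau)+\rho(p,\tau).$$
This gives uniqueness. If $\tau'$ minimizes a second radius function $\Phi'$, adding the two inequalities gives
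$$2\rho(\tau,\tau')\le\Phi(\tau')-\Phi(\tau)+\Phi'(\tau)-\Phi'(\tau')\le2s.\qquad\square$$

## 3 Hiding a Lower Bound

We now describe the general transformation. Its input is a function on the vertices of a graph, which one can think of as the neighbor graph of some privacy problem. For the rest of the paper, put
$$\eta=\frac{\gamma^2}{20},\qquad w_0(\Delta)=\left\lceil\frac{8(12\ln(2\Delta)+3)}{\eta}\right\rceil,\qquad\lambda=\frac{2}{\eta w},$$
where $w\ge w_0(\Delta)$ is an integer. Note that $\lambda\le1$.

**Theorem 3.1** (Hiding). *Let $H$ be a finite connected graph of maximum degree $\Delta\ge2$. Let $g$ map its vertices to a normed space, with $\|g(u)-g(u')\|\le1$ on edges and $\|g(u)\|\le\Lambda$ everywhere, where $\Lambda\ge1$. Let $w\ge w_0(\Delta)$ and $n\ge w\Lambda$. There are a finite domain $D$ and a symmetric function $f$ on $D^n$, with $GS_f=O_\gamma(1/w)$, such that:*

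1. *On every ball of radius $(1-\gamma)n$, the function $f$ agrees with some $f_0$ having $GS_{f_0}=O_\gamma(1/w)$. For all $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, some $(\epsilon,\delta)$-differentially private algorithm always releases $f_0$ within distance $O_\gamma(\ln(1/\delta)/(w\epsilon))$.*
2. *For each vertex $u$ there is a distribution $\mu_u$ on databases, on whose support $f=g(u)$. If $u,u'$ are adjacent, $\mu_u$ and $\mu_{u'}$ can be coupled at Hamming distance at most $w$.*

Running an $(\epsilon,\delta)$-private algorithm for $f$ on a sample from $\mu_u$ gives a $(w\epsilon,we^{w\epsilon}\delta)$-private algorithm for $g$ with no larger worst-case error. This is the sense in which lower bounds are preserved.

### 3.1 Assigning Edges to Records

We give each edge of a graph at most $w$ colors from $[n]$. The colors will specify which records store that edge. We need every large set of nearby edges to involve many records.

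Call a nonempty edge set $J$ *clustered* if it is contained in a connected edge set of size at most $6|J|$. This section uses only paths; the more general sets are needed in Section 5. The following argument is in the style of the nonrepetitive colorings of [1].

**Lemma 3.2.** *Let $G$ be a finite graph of maximum degree at most $\Delta$, let $w\ge w_0(\Delta)$ and let $n\ge1$. One can give each edge between 1 and $w$ colors from $[n]$ so that every clustered set $J$ carries at least*
$$\min\{|J|/\lambda,\ (1-\eta)n\}$$
*distinct colors.*

*Proof.* Draw $w$ independent uniform colors for each edge. Fix $J$ with $m$ edges, and reveal its $wm$ draws in order. Until $(1-\eta)n$ colors have appeared, each draw is new with probability at least $\eta$. So $J$ violates the conclusion with probability at most
$$\Pr[\mathrm{Bin}(wm,\eta)<\eta wm/2]\le e^{-\eta wm/8}=:p_m.$$

An edge $e$ belongs to at most $(2\Delta)^{12m}$ clustered sets of size $m$. Indeed, a connected set of at most $6m$ edges containing $e$ is covered by a walk of $12m$ steps from a fixed endpoint of $e$, and $J$ is specified by a subset of the steps.

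Apply the asymmetric Lovász Local Lemma [2] with weights $z_J=e^{|J|}p_{|J|}$. By the choice of $w_0$, every edge $e$ satisfies $\sum_{J\ni e}z_J\le\sum_{m\ge1}e^{-2m}<1/2$. Since $1-z\ge e^{-2z}$ on $[0,1/2]$,
$$z_J\prod_{J':\,J'\cap J\ne\emptyset}(1-z_{J'})\ge z_Je^{-|J|}=p_{|J|}.$$
This is the hypothesis of the Local Lemma, so with positive probability no set is violated. □

### 3.2 Databases That Encode a Vertex

Let $G$ be a finite connected graph colored as in Lemma 3.2, with path metric $\rho$. Fix a vertex $r$, and let $E_i$ be the set of edges having color $i$.

An edge set $F$ is a *trace ending at $v$* if its set of odd-degree vertices is $\{r\}\triangle\{v\}$. We then write $v(F)=v$. For example, the edges used an odd number of times by a walk from $r$ to $v$ form such a trace. If $e$ joins $v$ to $v'$, then $F\mapsto F\triangle\{e\}$ is a bijection between the traces ending at $v$ and those ending at $v'$.

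Let $D=\{(i,A):i\in[n],\ A\subseteq E_i\}$, and encode a trace by
$$x_F=\big((i,F\cap E_i)\big)_{i\in[n]}.$$
A database is *valid* if it is a permutation of some $x_F$. It determines $F$, and we write $v(x)=v(F)$. Toggling one edge changes at most $w$ records. Conversely, moving the endpoint far requires changing many records.

**Claim 3.3.** *If $x,y$ are valid and $\operatorname{dist}(x,y)<(1-\eta)n$, then $\rho(v(x),v(y))\le\lambda\operatorname{dist}(x,y)$.*

*Proof.* Let $F,F'$ be their traces, and suppose that the endpoints differ. They are the only odd-degree vertices of $F\triangle F'$, so this set contains a path $J$ between them. For each color $i$ on $J$, the record $(i,F\cap E_i)$ occurs in $x$ and not in $y$. Hence $J$ carries at most $\operatorname{dist}(x,y)$ colors. Now apply Lemma 3.2. □

For Theorem 3.1, take $G$ to be a finite connected cover of $H$ with girth greater than $50\lambda n/\gamma$. Such covers exist because free groups are residually finite. Thus $G$ maps onto $H$, and each edge of $H$ lifts to a perfect matching between the fibers of its endpoints. Regard the edges of $G$ as unit intervals. Pull $g$ back to $G$ and interpolate linearly along edges. The resulting map $\hat g$ is 1-Lipschitz, and its norm is at most $\Lambda$.

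### 3.3 Extending the Function to All Databases

We want $f(x)=\hat g(v(x))$ on valid databases. An arbitrary Lipschitz extension might be hard to release on invalid ones. We instead extend the map $v$ near the valid databases, and let $f$ fade to zero away from them.

Let $t(x)$ be the distance from $x$ to the valid databases. Put $h=\eta n$ and $U=\{x:t(x)<h\}$. The assumption $n\ge w\Lambda$ gives
$$h\ge1,\qquad 2\Lambda\le\lambda h.\tag{2}$$

**Lemma 3.4.** *There is a symmetric map $\tau:U\to G$ such that:*

1. *if $y^*$ is a valid database nearest to $x\in U$, then $\rho(\tau(x),v(y^*))\le2\lambda t(x)$;*
2. *if $x,x'\in U$ and $\operatorname{dist}(x,x')\le h$, then $\rho(\tau(x),\tau(x'))\le2\lambda\operatorname{dist}(x,x')$.*

*Proof.* Let $\tau(x)$ minimize, over points $p$ of $G$, the function
$$\Phi_x(p)=\max\{\rho(p,v(y))-2\lambda\operatorname{dist}(x,y):\ y\text{ valid},\ \operatorname{dist}(x,y)\le4h\}.$$
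Write $t=t(x)$. If $y$ is valid and $k=\operatorname{dist}(x,y)\le5h$, then $\operatorname{dist}(y,y^*)<6h<(1-\eta)n$. Claim 3.3 gives
$$\rho(v(y),v(y^*))\le\lambda(k+t).\tag{3}$$
As $k\ge t$, this implies $\Phi_x(v(y^*))\le0$. Also $\Phi_x(p)\ge\rho(p,v(y^*))-2\lambda t$ for every $p$. Part 1 follows, for any minimizer.

By (3), the term of $y$ in $\Phi_x(p)$ exceeds the term of $y^*$ by at most $\lambda(3t-k)$. So for every $p$ the maximum is attained by some $y$ within distance $3h$ of $x$. If $\operatorname{dist}(x,x')\le h$, this $y$ also occurs in $\Phi_{x'}(p)$. Exchanging the roles of $x$ and $x'$, we get
$$|\Phi_x(p)-\Phi_{x'}(p)|\le2\lambda\operatorname{dist}(x,x').$$

By (3) and part 1, the vertices occurring in these two functions, and all their minimizers, lie within distance $6\lambda h$ of $v(y^*)$. The girth exceeds $24\lambda h$, so this ball is an isometrically embedded tree. Lemma 2.2 gives part 2 and shows that the minimizer is unique. Since $\Phi_x$ is invariant under permuting records, so is $\tau$. □

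Define $s(x)=\max\{0,1-t(x)/h\}$, and let
$$f(x)=s(x)\,\hat g(\tau(x))\quad\text{for }x\in U,\qquad f(x)=0\quad\text{otherwise}.$$
This function is symmetric, and equals $\hat g(v(x))$ on valid databases. By (2) and Lemma 3.4, $GS_f\le2\lambda+\Lambda/h\le3\lambda$.

### 3.4 Every Ball Sees a Tree: Proof of Theorem 3.1

We begin with part 2. To sample from $\mu_u$, choose a uniform vertex $v$ in the fiber of $u$, choose a uniform trace $F$ ending at $v$, and output $x_F$. If $u'$ is adjacent to $u$, toggle the lift of the edge $uu'$ at $v$. This produces a sample from $\mu_{u'}$ and changes at most $w$ records.

For part 1, fix any $x_0\in D^n$ and let $W=U\cap B(x_0,(1-\gamma)n)$. If $W$ is empty, take $f_0=0$. Otherwise, we first place $\tau(W)$ inside a tree.

**Claim 3.5.** *There is a metric tree $T$ containing $\tau(W)$ such that $\tau:W\to T$ is $L$-Lipschitz, where $L=28\lambda/(\gamma\eta)$. Moreover, $\hat g$ extends from $\tau(W)$ to a 1-Lipschitz map on $T$ of norm at most $\Lambda$.*

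*Proof.* Consider the valid databases that agree with $x_0$ in at least $\gamma n/2$ positions. These include a nearest valid database to each $x\in W$. Choose among them a maximal family $y_1,\dots,y_p$ at pairwise distances at least $(1-\eta)n$.

Their sets of agreement with $x_0$ have pairwise intersections of size at most $\eta n$. If there were $\lceil4/\gamma\rceil\le5/\gamma$ of them, the union of these sets would have size at least
$$2n-\tfrac12(5/\gamma)^2\eta n>n.$$
Hence $p\le4/\gamma$. By maximality, Claim 3.3 and Lemma 3.4, every point of $\tau(W)$ is within distance $\lambda n+2\lambda h$ of some $v(y_j)$.

Let $Q\subseteq G$ be the union of the balls of radius $R_0=\lceil2\lambda n\rceil\le3\lambda n$ around the vertices $v(y_j)$. Each component of $Q$ has diameter at most $2pR_0$ in its own path metric. If it contained a cycle, it would contain one of length at most $4pR_0+1\le49\lambda n/\gamma$. So $Q$ is a forest.

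Join its components into a tree $T$ using new edges of length $\lambda n$, and interpolate $\hat g$ along them. By (2), the map remains 1-Lipschitz. The diameter of $T$ is at most $p(2R_0+\lambda n)\le28\lambda n/\gamma=Lh$.

This diameter bound proves the Lipschitz condition for $x,x'\in W$ at distance greater than $h$. If their distance is at most $h$, the shortest path in $G$ from $\tau(x)$ to $\tau(x')$ has length at most $2\lambda\operatorname{dist}(x,x')$. It stays within $\lambda n+4\lambda h\le R_0$ of some $v(y_j)$, so it belongs to $T$. □

For every $x\in D^n$, let $\sigma(x)$ be the minimizer on $T$ of
$$p\mapsto\max_{y\in W}\big(\rho_T(p,\tau(y))-L\operatorname{dist}(x,y)\big).$$
By Lemma 2.2, $\sigma$ moves by at most $L$ between neighbors. If $x\in W$, the displayed function vanishes at $\tau(x)$ and is positive elsewhere, so $\sigma(x)=\tau(x)$. Therefore
$$f_0(x)=s(x)\,\hat g(\sigma(x))$$
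agrees with $f$ on the whole ball, and $GS_{f_0}\le L+\lambda=O_\gamma(1/w)$.

Apply Lemma 2.1 with parameters $(\epsilon/2,\delta/2)$ twice: to $\sigma$, and to $s$, which has sensitivity $1/h$ and takes values in the tree $[0,1]$. From the answers $\tilde\sigma$ and $\tilde s$, output $\tilde s\,\hat g(\tilde\sigma)$. By composition this is $(\epsilon,\delta)$-differentially private. Its distance from $f_0(x)$ is at most
$$\rho_T(\tilde\sigma,\sigma(x))+\Lambda|\tilde s-s(x)|\le(L+\lambda)\Big(3+\frac{4\ln(2/\delta)}{\epsilon}\Big)=O_\gamma\Big(\frac{\ln(1/\delta)}{w\epsilon}\Big).$$
This completes the proof of Theorem 3.1. □

## 4 Applying the Construction

We hide the simplest reconstruction bound: a private algorithm cannot recover a string of $d$ private bits. Taking $H$ to be the hypercube would require $w\ge w_0(d)$, and hence $\epsilon=O(1/\log d)$. To allow constant $\epsilon$, we first reduce the degree by replacing each vertex with an expander, as in [24].

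### 4.1 A Hard Graph of Constant Degree

We use the Ramanujan graphs of Lubotzky, Phillips and Sarnak for the prime 13.

**Fact 4.1** ([20]). *For all $k,d\ge1$ there is a 14-regular bipartite graph $\Gamma=(V,E)$ with girth greater than $k$, second largest eigenvalue at most $2\sqrt{13}$, and $2d\le|V|\le(2^kd)^{O(1)}$.*

Choose a perfect matching of $\Gamma$. Label its edges by $[d]$ so that each label is used on at least a $1/(2d)$ fraction of them. The unlabeled edges form a 13-regular graph whose second eigenvalue is at most $2\sqrt{13}+1<9$.

Let $H$ have vertex set $V\times\{0,1\}^d$. An unlabeled edge $vv'$ joins $(v,\theta)$ to $(v',\theta)$. An edge with label $i$ joins $(v,\theta)$ to $(v',\theta\oplus e_i)$. This graph is connected and 14-regular. Put $g(v,\theta)=\theta$ and $\kappa=1/180$.

**Lemma 4.2.** *Suppose that each vertex of $H$ is assigned a distribution $B_{v,\theta}$ on $\mathbb R^d$, and that adjacent vertices have distributions at total variation distance at most $\kappa$. Then for some $(v,\theta)$, with probability greater than $1/3$, a sample $z$ from $B_{v,\theta}$ satisfies both $\|z-\theta\|_1\ge d/20$ and $\|z-\theta\|_2\ge\sqrt{d/40}$.*

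*Proof.* The eigenvalue bound gives, for every indicator function $\phi$ on $V$,
$$\mathbb E_{v,v'\text{ independent}}|\phi(v)-\phi(v')|\le4\,\mathbb E_{vv'\text{ unlabeled edge}}|\phi(v)-\phi(v')|.$$
Integration over level sets extends this to real functions. Apply it pointwise to the densities of the $B_{v,\theta}$ with respect to a common measure. Writing $B_\theta=\mathbb E_vB_{v,\theta}$, we obtain $\mathbb E_v\mathrm{TV}(B_{v,\theta},B_\theta)\le4\kappa$.

Choose $(v,\theta)$ uniformly and follow its labeled edge, whose label is $i(v)$. Both endpoints are uniform. The triangle inequality gives
$$\mathbb E\,\mathrm{TV}(B_\theta,B_{\theta\oplus e_{i(v)}})\le4\kappa+\kappa+4\kappa.$$
For a uniform label $i$, the same expectation is therefore at most $18\kappa=1/10$.

Round $z$ to a bit string. Any test between two equally likely distributions errs with probability at least $(1-\mathrm{TV})/2$. So the expected fraction of wrong bits is at least $0.45$. If this fraction reached $1/10$ with probability at most $1/3$, its expectation would be at most $0.4$. Hence, for some $(v,\theta)$, at least $d/10$ bits are wrong with probability greater than $1/3$. Each wrong bit has $|z_i-\theta_i|\ge1/2$. □

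### 4.2 Proofs of Theorem 1.3 and Its Corollaries

*Proof of Theorem 1.3.* Let $w=\lfloor\kappa/(3\epsilon)\rfloor$, and choose $\epsilon_0$ so that $w\ge w_0(14)$. Apply Theorem 3.1 to $H$ and $g$ above, with the $\ell_1$ norm and $\Lambda=d$. Its size condition holds because $n\ge d/\epsilon\ge wd$.

Multiply $f$ and all the functions $f_0$ by $1/(L+\lambda)=\Theta_\gamma(w)$. Their global sensitivities become at most 1, and part 1 follows.

Given an $(\epsilon,\delta)$-private algorithm for $f$, run it on a sample from $\mu_{(v,\theta)}$ and undo the scaling. By (1), the resulting distributions at adjacent vertices are within $3\epsilon w\le\kappa$. Lemma 4.2 applies. Its conclusion holds for a mixture of databases, and hence for one of them. Restoring the scale $\Theta_\gamma(1/\epsilon)$ gives part 2. □

*Proof of Corollary 1.4.* Part 1 of Theorem 1.3 gives $\mathrm{OPT}_K(x)=O_\gamma(\ln(1/\delta)/\epsilon)$ at every $x$, in both norms. Comparing this with part 2 of the theorem proves the first assertion.

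For the second, suppose that a private algorithm has error at most $\alpha$ at neighbors $y,y'$. Then $\|f(y)-f(y')\|\le2\alpha$, since otherwise its output laws would be at total variation distance at least $1/3>3\epsilon$. Thus $LS_f(y)\le2\,\mathrm{OPT}_K(x)$ whenever $\operatorname{dist}(x,y)<K$. The smooth sensitivity therefore satisfies
$$S^*(x)=\max_y e^{-\beta\operatorname{dist}(x,y)}LS_f(y)\le\max\{2\,\mathrm{OPT}_K(x),\ GS_f\,e^{-\beta K}\}.$$
By [22, Lemmas 2.6, 2.9 and 2.10], for the stated $\beta$ it is private to add independent Laplace noise of scale $O(S^*(x)/\epsilon)$ to each coordinate when sensitivity is measured in $\ell_1$. In $\ell_2$, one can add Gaussian noise of standard deviation $O(S^*(x)\sqrt{\ln(1/\delta)}/\epsilon)$. The error bounds follow. □

*Proof of Corollary 1.5.* Apply the method to the function $f$ of Theorem 1.3, and let $x_0$ be a database on which its error is $\Omega_\gamma(d/\epsilon)$. Let $f_0$ be the easy function for the ball around $x_0$. The method has the same output law at $x_0$ for $f_0$ as for $f$, and $f_0(x_0)=f(x_0)$. □

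*Remark 1.* Some relation between $\gamma$ and the privacy parameters is necessary. Suppose that every ball of radius $(1-\gamma)n$ has an accurate $(\epsilon,\delta)$-private algorithm, and that $\gamma n$ is an integer. Keep $\gamma n$ randomly chosen records, replace the others by a default, and run on $x$ the algorithm for the ball centered at the result. This is accurate everywhere and $(\epsilon,\delta+\gamma)$-differentially private.

## 5 Short Records: Proof of Theorem 1.6

The records above are long because $G$ has girth proportional to $\lambda n$. We now apply Section 3.2 directly to $G=\Gamma$, with only logarithmic girth. A large neighborhood no longer maps to a tree. However, its center supplies a trace $F_0$, and the difference $F\triangle F_0$ contains a path leading to the endpoint of $F$. We show that there are few long paths in this difference near that endpoint, so a point on one can be selected privately.

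### 5.1 The Family and the Lower Bound

Set $w=w_0(14)$ and
$$n=\Big\lceil\frac{3\epsilon wN}{\kappa}\Big\rceil,\qquad m=\frac Nn,\qquad R=\Big\lceil\frac{384}{\eta\kappa}\ln\frac{480N}{\delta}\Big\rceil.$$
For small enough $c$ and large enough $C$, the hypotheses of the theorem give $\epsilon\le1$ and
$$\frac{\kappa}{6\epsilon w}\le m\le\frac{\kappa}{3\epsilon w},\qquad m\ge8\ln(20N),\qquad R\le\frac{\lambda n}{2}.\tag{4}$$

Take $\Gamma$ from Fact 4.1 with girth greater than $20R$. Label it as in Section 4.1 and color it as in Lemma 3.2. For a trace $F$, let $P_F$ be uniform on the $n$ records of $x_F$. Let $\theta(F)_i$ be the parity of the number of edges of $F$ with label $i$. The family $\mathcal P$ consists of all the $P_F$, and $\theta(P_F)=\theta(F)$. A record takes at most $|E|+\lceil\log_2 n\rceil=(dN/\delta)^{O_\gamma(1)}$ bits.

Let $k(F,F')$ be the number of colors on $F\triangle F'$. Then $\mathrm{TV}(P_F,P_{F'})=k(F,F')/n$.

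Given a private estimator, let $B_{v,\theta}$ be its output law on $N$ samples from $P_F$, where $F$ is uniform among traces with endpoint $v$ and parameter $\theta$. Such traces exist because $H$ is connected. Toggling an edge couples the traces for adjacent vertices of $H$, with $k\le w$. The samples can then be coupled to differ in at most $wm$ entries in expectation. By (1) and (4), adjacent output laws are within $3\epsilon wm\le\kappa$. Lemma 4.2 proves part 2 of Theorem 1.6.

### 5.2 Landmarks

Fix a trace $F_0$, and let $\mathcal F=\{F:k(F,F_0)\le(1-\gamma)n\}$. Fix also a path $\Pi$ of $6R$ edges starting at $v(F_0)$. For vertices at distance at most $5R$, write $[v,u]$ for the edge set of their unique shortest path.

For $F\in\mathcal F$, call a vertex $u$ *marked* if it lies on $\Pi$ or is an endpoint of a path of $R$ edges in $F\triangle F_0$. If $u$ is marked and $\rho(v(F),u)\le5R$, we call the trace
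$$Z=F\triangle[v(F),u]$$
a *landmark* of $F$. Its score is
$$q(F,Z)=\max\big\{0,\ R/2-|\rho(v(F),u)-3R|\big\}.$$
All other traces have score zero. Every landmark satisfies $\|\theta(Z)-\theta(F)\|_1\le5R$.

**Lemma 5.1.** *Let $F,F'\in\mathcal F$.*

1. *Some landmark of $F$ has score $R/2$.*
2. *There are at most $6n$ landmarks of $F$.*
3. *If $k(F,F')<R/(2\lambda)$ and $q(F,Z)>0$, then $Z$ is a landmark of $F'$.*

*Proof.* Write $v=v(F)$, $v'=v(F')$ and $v_0=v(F_0)$.

*Part 1.* If $\rho(v,v_0)\ge3R$, take a path from $v$ to $v_0$ in $F\triangle F_0$. It contains a vertex at distance exactly $3R$ from $v$, and this vertex is marked. Otherwise $\Pi$, which is a shortest path by the girth bound, starts at distance less than $3R$ from $v$ and ends at distance greater than $3R$. So $\Pi$ contains such a vertex.

*Part 2.* For each marked vertex outside $\Pi$ and within $5R$ of $v$, choose a path witnessing the mark. Let $J$ be the union of these paths, and suppose it is nonempty. Each component of $J$ has at least $R$ edges and can be joined to $v$ with at most $5R$ more. Thus $J$ is clustered. It carries at most $(1-\gamma)n<(1-\eta)n$ colors, so $|J|\le\lambda n\le n$ by Lemma 3.2. The number of landmarks is at most $2n+6R+1$, which is at most $6n$ by (4).

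*Part 3.* By (4), $k(F,F')<n/4$. Lemma 3.2 then shows that each component of $F\triangle F'$ has fewer than $R/2$ edges, and so is a tree. The odd-degree vertices of this forest are $\{v\}\triangle\{v'\}$. Hence $F\triangle F'=[v,v']$, a possibly empty path of length less than $R/2$.

Let $u=v(Z)$. Positive score means that $5R/2<\rho(v,u)<7R/2$. No path of $R$ edges starting at $u$ meets $[v,v']$, so $u$ is also marked for $F'$. Moreover, $\rho(v',u)<4R$. The three shortest paths between $v$, $v'$ and $u$ lie in a tree, which gives $F'\triangle[v',u]=F\triangle[v,u]=Z$. □

### 5.3 Selecting a Landmark Privately

Call a sample $y\in D^N$ *typical* for $F\in\mathcal F$ if all its entries are records of $x_F$ and each such record appears at least $m/2$ times. By a Chernoff bound and (4), a sample from $P_F$ is typical except with probability $ne^{-m/8}\le1/20$. If $y,y'$ are typical for $F,F'$, then
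$$\operatorname{dist}(y,y')\ge(m/2)\,k(F,F').\tag{5}$$

The estimator must be private on all inputs, so we extend the scores. Put $\zeta=4\lambda/m$, and for $x\in D^N$ define
$$\bar q(x,Z)=\max_{F\in\mathcal F,\ y\text{ typical for }F}\ \max\{0,\ q(F,Z)-\zeta\operatorname{dist}(x,y)\}.$$
This has sensitivity at most $\zeta$.

A pair $(F,y)$ contributing a positive score at $x$ has $\operatorname{dist}(x,y)<R/(2\zeta)$. By (5), any two such pairs satisfy $k(F,F')<R/(2\lambda)$. Lemma 5.1 shows that all traces with positive score at $x$ are landmarks of any one of these $F$. In particular, there are at most $6n$ such traces.

We finish with a version of the choosing mechanism of Beimel, Nissim and Stemmer [7]. Give a trace $Z$ weight $\exp(\epsilon\bar q(x,Z)/(4\zeta))$ if its score is positive, and weight zero otherwise. Give a failure symbol weight $24n/\delta$. Sample in proportion to these weights. Output $\theta(Z)$, or zero on failure.

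**Privacy.** Let $x,x'$ be neighbors. Write $W_x(S)$ for the weight of a set of outcomes and $W_x$ for the total weight. A trace with positive weight at $x$ and zero weight at $x'$ has weight at most $e^{\epsilon/4}\le2$. Hence
$$W_x(S)\le e^{\epsilon/4}W_{x'}(S)+12n.$$
Since $12n\le(\delta/2)W_x$, the same inequality with the roles exchanged gives $W_{x'}\le(e^{\epsilon/4}+\delta/2)W_x\le e^{3\epsilon/4}W_x$. Dividing, we obtain
$$\frac{W_x(S)}{W_x}\le e^\epsilon\,\frac{W_{x'}(S)}{W_{x'}}+\frac\delta2.$$

**Accuracy.** Suppose that $x$ is typical for $F\in\mathcal F$. Some trace then has score $R/2$, and every trace with positive weight is a landmark of $F$. By (4), $8\zeta/\epsilon\le384/(\eta\kappa)$. The failure symbol therefore has probability at most
$$\frac{24n}{\delta}\,e^{-\epsilon R/(8\zeta)}\le\frac1{20}.$$
Including the chance of an atypical sample, the $\ell_1$ error is at most $5R=O_\gamma(\ln(N/\delta))$ with probability at least $9/10$. This proves part 1 and completes the proof of Theorem 1.6. □

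## References

[1] N. Alon, J. Grytczuk, M. Hałuszczak, and O. Riordan. Nonrepetitive colorings of graphs. *Random Structures and Algorithms*, 21, 2002.

[2] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, fourth edition, 2016.

[3] D. Angluin. Local and global properties in networks of processors. In *STOC*, 1980.

[4] G. Arzhantseva, E. Guentner, and J. Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22, 2012.

[5] H. Asi and J. C. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[6] H. Asi, J. Ullman, and L. Zakynthinou. From robustness to privacy and back. In *ICML*, 2023.

[7] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *APPROX-RANDOM*, 2013.

[8] M. Bun, K. Nissim, U. Stemmer, and S. Vadhan. Differentially private release and learning of threshold functions. In *FOCS*, 2015.

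[9] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[10] I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

[11] W. Dong and K. Yi. A nearly instance-optimal differentially private mechanism for conjunctive queries. In *PODS*, 2022.

[12] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[13] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[14] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[15] V. Feldman, A. McMillan, S. Sivakumar, and K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. In *NeurIPS*, 2024.

[16] R. Gaucher, E. Linder, A. Smith, J. Ullman, and L. Zakynthinou. Dimension-free private mean estimation is impossible without the covariance. arXiv:2611.06615, 2026.

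[17] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[18] S. B. Hopkins, G. Kamath, M. Majid, and S. Narayanan. Robustness implies privacy in statistical estimation. In *STOC*, 2023.

[19] Z. Huang, Y. Liang, and K. Yi. Instance-optimal mean estimation under differential privacy. In *NeurIPS*, 2021.

[20] A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. *Combinatorica*, 8, 1988.

[21] A. McMillan, A. Smith, and J. Ullman. Instance-optimal differentially private estimation. arXiv:2210.15819, 2022.

[22] K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007. Numbering refers to the full version of May 2011.

[23] M. I. Ostrovskii. Low-distortion embeddings of graphs with large girth. *Journal of Functional Analysis*, 262, 2012.

[24] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43, 1991.

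[25] R. Willett. Property A and graphs with large girth. *Journal of Topology and Analysis*, 3, 2011.

[26] G. Yu. The coarse Baum–Connes conjecture for spaces which admit a uniform embedding into Hilbert space. *Inventiones Mathematicae*, 139, 2000.
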